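# A short proof that Consensus Clustering is APX-hard for three partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum Consensus Clustering asks for a partition that has as few pairwise disagreements as possible with a given collection of partitions. Bonizzoni, Della Vedova, Dondi and Jiang proved that the problem is APX-hard for three input partitions, even if no pair of elements is co-clustered in all three. We give a short proof of their theorem, including this restriction. It is a single L-reduction from Maximum Independent Set on cubic graphs, with two elements for each vertex and five for each edge. The elements are written as triples, the input partitions group them by coordinate, and one charging argument bounds the quality of every solution.

## 1. Introduction

Different experiments or algorithms often cluster the same data in different ways, and one would then like a single clustering that represents them all. In MINIMUM CONSENSUS CLUSTERING, the distance between two partitions is the number of pairs of elements that one of them puts together and the other separates. The goal is a partition whose total distance to the input partitions is smallest. This is a special case of weighted CORRELATION CLUSTERING [4].

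The problem is NP-hard when the number of input partitions is unbounded [11], even if each of them has at most two clusters [7]. Ailon, Charikar and Newman [1] obtained approximation ratios below 2, and Azgor et al. [3] have recently given a randomized $(1.21+\varepsilon)$-approximation. With two input partitions, either input is an optimal solution. The case of three was settled by Bonizzoni, Della Vedova, Dondi and Jiang [6], who proved APX-hardness even when no pair is co-clustered in all three inputs. The variant with three inputs and only two output clusters is also NP-hard, but it has a PTAS [5].

In this paper we give a simpler proof of the hardness theorem of [6]. We do not discuss the algorithms that [6] gives for the maximization problems.

The only earlier proof we know is the original one. It reduces MAXIMUM INDEPENDENT SET on cubic graphs to the same problem on an auxiliary class of graphs, and then realizes those graphs by three partitions, using 35 elements for each vertex and four for each edge. A sequence of case analyses brings each solution into a canonical form on every gadget.

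We start from the same problem, but write the instance down directly as seven kinds of triples. Our gadgets are small enough that an inequality replaces the canonical forms. Every solution selects a set of vertices, gains at most one unit for each selected vertex, and loses at least one unit for each edge between selected vertices. Neither the auxiliary graphs nor the case analyses are needed, and the only result we use without proof is the APX-hardness of the source problem [2].

One idea is taken from [6]: it suffices to consider *normal* solutions, whose cost depends only on how many pairs they co-cluster. Our Lemma 3.2 is a version of Lemma 3.5 of that paper, and we prove it in full by the same kind of splitting argument. Describing an element by its vector of cluster labels is standard (see, e.g., [8]). Triangles that compete for shared vertices are familiar from hardness proofs for cluster editing and cluster deletion [9], where the graph is not required to come from three partitions.

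Section 2 defines the problem and describes instances by triples. Section 3 contains the reduction and ends with the main result, Theorem 3.5.

## 2. Preliminaries

The sets of a partition are its *clusters*, and two elements in the same cluster are *co-clustered*. All pairs are unordered and consist of distinct elements. For partitions $\pi,\pi'$ of a finite set, $d(\pi,\pi')$ counts the pairs that are co-clustered by one of them but not by the other.

**Minimum Restricted 3-Consensus Clustering (MR3CC).** The input consists of three partitions $\pi_1,\pi_2,\pi_3$ of a finite set $U$, with no pair co-clustered in all three. A solution is any partition $\pi$ of $U$. Its cost, to be minimized, is $c(\pi)=\sum_{i=1}^3 d(\pi_i,\pi)$.

Any finite set $U$ of triples defines an instance of MR3CC: let $\pi_i$ co-cluster two triples exactly when their $i$th coordinates are equal. The restriction holds because distinct triples differ in some coordinate. From now on we consider only instances of this form.

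**Definition 2.1.** A *line* is a set of at least two elements that consists of all triples of $U$ with two prescribed values in two prescribed coordinates. Two elements are *collinear* if they lie on a common line, that is, if they agree in two coordinates.

Lines are the sets called 2-components in [6].

**Lemma 2.1.** *An element $y$ outside a line $L$ is collinear with at most one element of $L$.*

**Proof.** By symmetry, suppose that $L$ consists of the triples of the form $(a,b,\ast)$. Since $y\notin L$, it disagrees with $(a,b)$ in at least one of the first two coordinates. So an element of $L$ collinear with $y$ must have the same third coordinate as $y$, and there is at most one such element. ∎

Let $s(x,y)\in\{0,1,2\}$ be the number of coordinates in which $x$ and $y$ agree, and let $W$ be the sum of $s(x,y)$ over all pairs. A pair contributes $3-s(x,y)$ to $c(\pi)$ if $\pi$ co-clusters it, and $s(x,y)$ otherwise. Therefore

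$$
c(\pi)=W-\sum_{\{x,y\}\text{ co-clustered in }\pi}\bigl(2s(x,y)-3\bigr). \tag{1}
$$

In particular, separating a collinear pair raises the cost by 1, while separating any other pair lowers it by at least 1.

## 3. Inapproximability of Consensus Clustering on three partitions

We use the following theorem of Alimonti and Kann [2]: MAXIMUM INDEPENDENT SET (MIS) is APX-hard on cubic graphs, that is, on simple graphs in which every vertex has degree three.[^1] APX-hardness is transferred by L-reductions [10].

[^1]: The theorem is often stated for maximum degree three, which is equivalent. To supply a missing edge at a vertex, take a new copy of $K_4$, subdivide one of its edges, and join the vertex to the subdividing vertex. Each copy raises the independence number by exactly 2. An $n$-vertex graph needs at most $3n$ copies and has independence number at least $n/4$, so this is an L-reduction.

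**Definition 3.1 (L-reduction).** An *L-reduction* with constants $a,b>0$ consists of two polynomial-time maps. The first turns an instance $x$ of one optimization problem into an instance $x'$ of another, with $\mathrm{OPT}(x')\le a\,\mathrm{OPT}(x)$. The second turns any solution of $x'$ whose value differs from $\mathrm{OPT}(x')$ by $\delta$ into a solution of $x$ whose value differs from $\mathrm{OPT}(x)$ by at most $b\delta$.

### 3.1. The instance associated with a cubic graph

Let $G=(V,E)$ be a cubic graph with $n$ vertices, $m=3n/2$ edges and independence number $\alpha(G)$. Fix a linear order on $V$. The coordinates of our triples are distinct symbols: the vertices, the edges, and a copy $v'$ of each vertex $v$.

For each vertex $v$, the set $U$ contains the two triples

$$
q_v=(v,v,v),\qquad r_v=(v,v,v').
$$

For each edge $e=uv$ with $u<v$, it contains the five triples

$$
p_{e,u}=(e,u,u),\quad t_{e,u}=(e,u,e),\quad z_e=(e,u,v),\quad t_{e,v}=(e,e,v),\quad p_{e,v}=(e,v,v).
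$$

This completes the construction. We call $p_{e,u}$ and $p_{e,v}$ the *ports* of $e$.

**Lemma 3.1.** *The lines of $U$ are exactly the sets*

$$
R_v=\{q_v,r_v\},\qquad K_v=\{q_v\}\cup\{p_{e,v}: e\ni v\},\qquad T_{e,v}=\{p_{e,v},t_{e,v},z_e\},
$$

*where $v\in V$ and, in the last case, $e$ is an edge incident with $v$.*

**Proof.** Consider first the lines on which the first coordinate is constant. The two triples starting with a vertex $v$ form $R_v$. The five triples starting with an edge $e=uv$, $u<v$, have second coordinates $u,u,u,e,v$ and third coordinates $u,e,v,v,v$. They give the lines $T_{e,u}$ and $T_{e,v}$.

On any other line, the last two coordinates are constant. The triples ending in $(v,v)$ form $K_v$. The remaining endings have the forms $(v,v')$, $(u,e)$, $(e,v)$ and $(u,v)$. Each occurs only once, the last because $G$ is simple. ∎

Along an edge $e=uv$, the lines thus form the following chain, where each link is labelled by the element that the two lines share:

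$$
R_u\;\overset{q_u}{\longleftrightarrow}\;K_u\;\overset{p_{e,u}}{\longleftrightarrow}\;T_{e,u}\;\overset{z_e}{\longleftrightarrow}\;T_{e,v}\;\overset{p_{e,v}}{\longleftrightarrow}\;K_v\;\overset{q_v}{\longleftrightarrow}\;R_v .
$$

A vertex $v$ outside the independent set will use $K_v$ as a cluster. A vertex inside it will use $R_v$ and its three lines $T_{e,v}$. The two ends of an edge $e$ cannot both do the latter, because both would need $z_e$.

### 3.2. Reducing MIS on cubic graphs to MR3CC

**Definition 3.2 (Normal solution).** A solution is *normal* if each of its clusters with at least two elements is contained in a line.

Let $N(\pi)$ be the number of pairs co-clustered in $\pi$. If $\pi$ is normal, then all these pairs are collinear, and (1) becomes

$$
c(\pi)=W-N(\pi). \tag{2}
$$

**Lemma 3.2.** *Any solution can be made normal in polynomial time without increasing its cost.*

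**Proof.** Treat the lines one at a time, in any order. When treating $L$, split every cluster $X\not\subseteq L$ with $|X\cap L|\ge2$ into $X\cap L$ and $X\setminus L$. By Lemma 2.1, each $y\in X\setminus L$ is separated from at most one element collinear with it, and hence from at least one element not collinear with it. By (1), the cost does not increase.

Clusters are never merged, so at the end every cluster that contains two elements of a line is contained in that line. The other clusters contain no collinear pair. Break them into singletons, which by (1) does not increase the cost either. ∎

It remains to compare $N(\pi)$ with the sizes of the independent sets of $G$.

**Lemma 3.3.** *For every independent set $I$ of $G$ there is a normal solution $\pi$ with $N(\pi)=5m+|I|$.*

**Proof.** Take the following clusters:

- for each $v\notin I$, the line $K_v$, which has 6 pairs;
- for each $v\in I$, the line $R_v$ and the three lines $T_{e,v}$, which together have 10 pairs;
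- for each of the $m-3|I|$ edges $e=uv$, $u<v$, with no end in $I$, the pair $\{z_e,t_{e,u}\}$.

These sets are disjoint because $I$ is independent. Make the remaining elements singletons. Since $6n=4m$, we obtain

$$
N(\pi)=6(n-|I|)+10|I|+(m-3|I|)=5m+|I|. \qquad ∎
$$

**Lemma 3.4.** *From any normal solution $\pi$ one can compute in polynomial time an independent set $I$ of $G$ with $N(\pi)\le 5m+|I|$.*

**Proof.** Let $S$ be the set of vertices $v$ for which $q_v$ and $r_v$ are co-clustered, and let $h$ be the number of edges with both ends in $S$. Removing the smaller end of each such edge from $S$ leaves an independent set $I$ with $|I|\ge|S|-h$.

First count the co-clustered pairs that contain no port. By Lemma 3.1, they have the form $\{q_v,r_v\}$ or $\{z_e,t_{e,v}\}$. There are $|S|$ of the first form. Each edge $e=uv$ gives at most one of the second form, since $t_{e,u}$ and $t_{e,v}$ are not collinear. So there are at most $|S|+m$ such pairs.

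Every other co-clustered pair distributes one unit of charge equally among the ports it contains. The cluster of a port $p_{e,v}$ lies in $K_v$ or in $T_{e,v}$.

- In $K_v$, the port receives at most $\frac12+\frac12$ from its pairs with the other two ports, and at most 1 from its pair with $q_v$.
- In $T_{e,v}$, it receives at most 1 from its pair with $t_{e,v}$, and at most 1 from its pair with $z_e$.

Thus $p_{e,v}$ always receives at most 2, and it receives at most 1 if its cluster contains neither $q_v$ nor $z_e$.

The two ports of an edge $e=uv$ therefore receive at most 4 in total. Suppose that $u,v\in S$. Then the clusters of $q_u$ and $q_v$ are $R_u$ and $R_v$, which contain no port. Moreover, $z_e$ is co-clustered with at most one of the two ports of $e$, since these are not collinear. Hence the two ports receive at most 3 in total. Summing over all edges gives

$$
N(\pi)\le(|S|+m)+(4m-h)\le 5m+|I|. \qquad ∎
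$$

**Theorem 3.5.** *MINIMUM CONSENSUS CLUSTERING is APX-hard for three input partitions, even if no pair of elements is co-clustered in all three.*

**Proof.** We show that the construction of Section 3.1, which takes polynomial time, gives an L-reduction from MIS on cubic graphs to MR3CC. By (2) and Lemmas 3.2–3.4, the optimal cost is

$$
\mathrm{OPT}=W-5m-\alpha(G).
$$

An edge symbol occurs in five triples, a symbol $v'$ in one, and a vertex symbol in $2+3\cdot3=11$. So every input cluster has at most 11 elements, and each input partition co-clusters at most $5|U|$ pairs. We have $|U|=2n+5m=19n/2$, and choosing vertices greedily shows that $\alpha(G)\ge n/4$. Consequently,

$$
\mathrm{OPT}\le W\le 15|U|\le 570\,\alpha(G).
$$

Now let $\pi$ be any solution. Lemma 3.2 gives a normal solution $\pi^*$ with $c(\pi^*)\le c(\pi)$, and Lemma 3.4 gives an independent set $I$ with $c(\pi^*)=W-N(\pi^*)\ge W-5m-|I|$. Therefore

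$$
\alpha(G)-|I|\le c(\pi)-\mathrm{OPT}.
$$

Definition 3.1 is satisfied with $a=570$ and $b=1$. ∎

**Remark.** The definition of L-reduction in [6] asks for maps computable in logarithmic space, and ours meet this requirement too. This is clear for the construction of $U$. For the second map, treat the lines $K_v$ first in Lemma 3.2. The only step that can separate $q_v$ from $r_v$ is the treatment of $K_v$, and no earlier step separates two elements of $K_v\cup R_v$. So $v\in S$ exactly when the original solution co-clusters $q_v$ with $r_v$ and with no port $p_{e,v}$. The set $I$ consists of the vertices of $S$ with no larger neighbour in $S$. Both conditions can be tested in logarithmic space.
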